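# A short proof of the oracle property in ultra high-dimensional semiparametric longitudinal data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially linear single-index models allow a longitudinal response to depend nonlinearly on a very large number of covariates. Green, Lian, Yu, and Zu (2021) showed that SCAD-penalized generalized estimating equations for these models have an approximate solution with the oracle property. We give a short proof of this theorem and of the accompanying rate and normality results. It rests on one uniform linearization, obtained from Lipschitz bounds, a finite net, and Nemirovski's inequality. We assume bounded covariates and cluster sizes, fourth moments of the errors, and smoothness, eigenvalue, and working correlation conditions that are stated in full. Our growth conditions are weaker than the published ones. With $n$ subjects and $p+q$ covariates, the penalty level may lie anywhere between $\sqrt{\log(p+q)/n}$ and the smallest signal, in order of magnitude, provided all covariates have smooth projections on the index. If only the important covariates do, it suffices that the penalty level also dominate the spline bias. An example shows that some such requirement is necessary.

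**KEYWORDS**
generalized estimating equations, maximal inequality, oracle property, polynomial spline, SCAD, single-index model

## 1 | INTRODUCTION

Gene expression experiments and large health studies often record many covariates repeatedly on each subject, and only a few of these covariates affect the response. For such data, Green *et al.* (2021) studied the generalized partially linear single-index model

$$E(Y_i\mid X_i,Z_i)=\mu\{h(X_i\delta_0)+Z_i\beta_0\},\qquad i=1,\dots,n, \tag{1}$$

where $h$ is unknown and both $\delta_0$ and $\beta_0$ may be ultra high dimensional. They combine polynomial splines, generalized estimating equations (GEE; Zeger and Liang, 1986), and the SCAD penalty (Fan and Li, 2001). Their main result, Theorem 3, says that the penalized equations are approximately solved by an estimator that behaves as if the important covariates were known.

Three features make this result difficult. The spline basis moves with $\delta$, the GEE weights move with all the parameters, and a very large number of equations must be controlled at once. Differentiating the estimating function produces many random terms, each needing its own uniform bound.

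In this paper, we do not differentiate the estimating function. We use only the size and Lipschitz constant of its two factors, the weight and the residual. These show that it is uniformly close to the normal equations of a weighted least squares problem (Lemma 2). The theorems then follow by reading this one expansion in suitable directions. No sample Hessian, sample projection, chaining, or truncation is needed. The working correlation is treated as one more argument of the expansion, so its estimation needs no separate analysis.

Two points about the original statement should be made clear. First, Green *et al.* (2021) place their regularity conditions, the definitions of their sandwich matrices, and their proofs in a Web Appendix that was not available to us. We therefore state conditions of the customary kind in Appendix A.1, and we have not been able to compare them, or the proof, with that appendix line by line. All conclusions, growth conditions, and tuning conditions in their main text are covered. Second, their printed tuning condition contains a factor $Z$ that the main text does not define. We prove the theorem with this factor equal to one. This covers any reading in which it is bounded away from zero or stands for an added nonnegative term.

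Earlier work on model (1) begins with Carroll *et al.* (1997) for independent responses. Zhang *et al.* (2026) treat longitudinal data in fixed dimension with undersmoothed splines. The closest predecessors in diverging dimension are Wang (2011), Wang *et al.* (2012), and Lian *et al.* (2014), where the unknown coefficients enter the predictor linearly. Gauss and Nagler (2026) give a general theory for penalized estimating equations. Their normality proof uses generic chaining, and their SCAD results require the smallest signal to dominate the Euclidean estimation error. Zhou and Zhang (2026) consider parametric means, with a penalty level that dominates the number of important covariates divided by $\sqrt n$. Neither restriction is imposed here.

The individual devices we use are known. Finding a root by Brouwer's theorem goes back at least to Aitchison and Silvey (1958), and uniform linearization in increasing dimension is developed by He and Shao (2000). The weighted projection follows Huang *et al.* (2007) and Lian *et al.* (2014). Checking that the oracle estimator solves the penalized problem is the strategy of Kim *et al.* (2008) and Fan and Lv (2011). Projecting one score off the others is the decorrelation of Ning and Liu (2017). Our contribution is an arrangement of these ideas in which one elementary expansion suffices.

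## 2 | MODEL

### 2.1 | Generalized partially linear single-index models

The subjects are independent but need not be identically distributed. For subject $i$, the response $Y_i$ has length $m_i$, and $X_i$ and $Z_i$ are $m_i\times p$ and $m_i\times q$ matrices, with $p+q\ge2$. In (1), $\mu$ is the inverse of the natural link, and scalar functions act entrywise. Only the first $p_1$ entries of $\delta_0$ and the first $q_1$ entries of $\beta_0$ are nonzero. All four dimensions may grow with $n$.

For identifiability, $\delta_1=(1-\|\delta^{(-1)}\|^2)^{1/2}$, where $\delta^{(-1)}=(\delta_2,\dots,\delta_p)^{\mathrm T}$. Write $J(\delta)=\partial\delta/\partial\delta^{(-1)\mathrm T}$. Let $B(u)$ be the row vector of $K$ B-splines, multiplied by $\sqrt K$, and let $B(\cdot)\psi_0$ be the approximation to $h$ in (A.1). The free parameter is $\theta=(\psi,\xi)$ with $\xi=(\delta^{(-1)},\beta)$.

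The *important* coordinates are $\psi$, $\delta_2,\dots,\delta_{p_1}$, and $\beta_1,\dots,\beta_{q_1}$. Subscripts $(1)$ and $(2)$ select the important and unimportant coordinates or columns. We call a vector $\theta$ *sparse* if $\theta_{(2)}=0$.

### 2.2 | Estimating equations and large sample properties of the oracle estimator

Put $\eta_i(\theta)=B(X_i\delta)\psi+Z_i\beta$, $\mu_i(\theta)=\mu\{\eta_i(\theta)\}$, and $A_i(\theta)=\operatorname{diag}\dot\mu\{\eta_i(\theta)\}$. The Jacobian of $\eta_i$ is

$$U_i(\theta)=\big(B(X_i\delta),\ \operatorname{diag}\{\dot B(X_i\delta)\psi\}X_iJ(\delta),\ Z_i\big).$$

For a working correlation matrix $R$, let $R_i$ be the principal submatrix belonging to subject $i$. The estimating function is

$$S(\theta,R)=\sum_{i=1}^nU_i(\theta)^{\mathrm T}\Omega_i(\theta,R)\{Y_i-\mu_i(\theta)\},\qquad \Omega_i(\theta,R)=A_i^{1/2}(\theta)R_i^{-1}A_i^{-1/2}(\theta).$$

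We write $S(\theta)=S(\theta,\hat R)$ for the estimated working correlation $\hat R$. Define

$$\nu=p_1+q_1,\qquad N=K+\nu,\qquad L=\sqrt{K^3p_1}+\nu,\qquad r_n=\sqrt{N/n}+K^{-d},$$

where $d$ is the smoothness of $h$. Below, $d'$ is the smoothness of the projections of the covariates on the index. Assumptions (A1)–(A6) and the sandwich matrices $C_{n(1)}$ and $D_{n(1)}$ are given in Appendix A.1.

**Theorem 1. (Convergence rate)** *Assume (A1)–(A5) and*

$$Lr_n\sqrt{\log K}\to0. \tag{2}$$

*Then there is a sparse $\hat\theta$ with $P\{S_{(1)}(\hat\theta)=0\}\to1$ and $\|\hat\theta-\theta_0\|=O_p(r_n)$.*

We call any such $\hat\theta$ an *oracle estimator*.

**Theorem 2. (Asymptotic normality)** *Assume (A1)–(A6) and*

$$\sqrt n\,Lr_n^2\sqrt{\log K}\to0,\qquad \sqrt{n\nu}\,r_nK^{-d'}\to0. \tag{3}$$

*Then, for every oracle estimator and any unit vectors $\mathbf a\in\mathbb R^{p_1+q_1-1}$,*

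$$\sqrt n\,\mathbf a^{\mathrm T}C_{n(1)}^{-1/2}D_{n(1)}(\hat\xi_{(1)}-\xi_{0(1)})\xrightarrow{d}N(0,1).$$

Green *et al.* (2021) require $\sqrt NLr_n\to0$ for Theorem 1. For Theorem 2 they require $\sqrt{nN}Lr_n^2\to0$ and $\sqrt{n\nu N}\,r_nK^{-d'}\to0$. These imply (2) and (3), because $\log K\le N$. Also, (3) implies (2), because $\sqrt n\,r_n\ge1$.

## 3 | PENALIZED GENERALIZED ESTIMATING EQUATIONS IN ULTRA HIGH DIMENSION

The penalized estimating function is $S^P(\theta)=S(\theta)-n\mathbf q(\theta)$. The entries of $\mathbf q(\theta)$ are zero for $\psi$, $q_{\lambda_1}(|\delta_j|)\operatorname{sgn}(\delta_j)$ for $\delta_j$, and $q_{\lambda_2}(|\beta_j|)\operatorname{sgn}(\beta_j)$ for $\beta_j$. Here $q_\lambda$ is the derivative of the SCAD penalty with constant $a>2$. We use only that $q_\lambda(\zeta)=0$ when $\zeta=0$ or $\zeta\ge a\lambda$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smaller and larger of $\lambda_1$ and $\lambda_2$.

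**Theorem 3. (Oracle property)** *Under the assumptions of Theorem 2, suppose that*

$$\sqrt{\log(p+q)/n}\ll\lambda_{\min}\le\lambda_{\max}\ll\min\{|\delta_{0j}|,\ j\le p_1;\ |\beta_{0j}|,\ j\le q_1\}. \tag{4}$$

*Then there is an estimator $\check\theta$ such that:*

*(i) $P\{S^P_{(1)}(\check\theta)=0\}\to1$.*

*(ii) $\|S^P_{(2)}(\check\theta)\|_\infty=o_p(n\lambda_{\min})$.*

*(iii) $\|\check\theta-\theta_0\|=O_p(r_n)$ and $P(\check\delta_{(2)}=0,\ \check\beta_{(2)}=0)\to1$.*

*(iv) For any unit vectors $\mathbf a\in\mathbb R^{p_1+q_1-1}$, $\ \sqrt n\,\mathbf a^{\mathrm T}C_{n(1)}^{-1/2}D_{n(1)}(\check\xi_{(1)}-\xi_{0(1)})\xrightarrow{d}N(0,1)$.*

*If the projection condition in (A6) is assumed only for the important covariates, then (i), (iii), and (iv) still hold, and (ii) holds provided $K^{-d}\ll\lambda_{\min}$.*

The total dimension $p+q$ is restricted only through (4). In particular, it may be of order $\exp(n^{1/2})$ when the smallest signal dominates $n^{-1/4}$. Neither the penalty level nor the smallest signal has to dominate $r_n$.

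## 4 | AN EXAMPLE

The last sentence of Theorem 3 reflects a real effect: an unimportant covariate can be correlated with the spline approximation error. A similar leakage enters the choice of penalty in Lu *et al.* (2026).

**Example 1.** Take $m_i=1$, $p=1$, $q=2$, and $Y=X^4+Z_1+\varepsilon$. Here $X$ is uniform on $[0,1]$, $Z_1$ is a fair random sign, $\varepsilon$ is standard normal, and the three are independent. Use cubic splines with $K\asymp n^{1/10}$ and equally spaced knots. Let $e$ be the residual of $u^4$ after $L^2[0,1]$ projection on these splines. Set $Z_2=\operatorname{sgn}e(X)$ and $\lambda_1=\lambda_2=n^{-9/20}$.

Assumptions (A1)–(A5), condition (4), and the published growth conditions hold with $d=4$ and $d'=2$. So does (A6) for the important covariate. Yet no estimator satisfies (i), (ii), and (iii) together, as verified in Appendix A.6. Hence the projection condition on the unimportant covariates cannot be dropped without a substitute.

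## 5 | DISCUSSION

We have derived the convergence rate, asymptotic normality, and oracle property from one expansion. A single net suffices because it costs only the factor $\sqrt{\log K}$, which the published growth conditions absorb. Like the original theorem, our result asserts that a good solution exists. It does not say that a particular algorithm or tuning rule finds it. Unbounded covariates and growing cluster sizes are outside our assumptions.

## APPENDIX A | ASSUMPTIONS AND PROOFS

### A.1 | Definitions and assumptions

Throughout, $c$ and $C$ are positive constants that may change from line to line, $n$ is large, and $\|\cdot\|$ is the Euclidean or spectral norm. We abbreviate

$$r=r_n,\qquad \ell=\sqrt{\log(p+q)/n},\qquad \omega=Lr^2\sqrt{\log K}.$$

Thus (2) says $\omega=o(r)$, and the first part of (3) says $\omega=o(n^{-1/2})$. We repeatedly use $N\le L$ and $Lr\to0$.

Symbols without an argument refer to the true model. With $\bar R$ as in (A5),

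$$\eta_i=h(X_i\delta_0)+Z_i\beta_0,\quad \varepsilon_i=Y_i-\mu(\eta_i),\quad A_i=\operatorname{diag}\dot\mu(\eta_i),\quad \Omega_i=A_i^{1/2}\bar R_i^{-1}A_i^{-1/2},$$

$$V_i=\big(\operatorname{diag}\{\dot h(X_i\delta_0)\}X_iJ(\delta_0),\ Z_i\big),\quad U_i=\big(B(X_i\delta_0),V_i\big),\quad b_i=h(X_i\delta_0)-B(X_i\delta_0)\psi_0 .$$

Consider families $f=(f_1,\dots,f_n)$, where $f_i\in\mathbb R^{m_i}$ is a square integrable function of $(X_i,Z_i)$. Define

$$\langle f,f'\rangle=\frac1n\sum_iE\big(f_i^{\mathrm T}\Omega_iA_if_i'\big),\qquad \|f\|_*^2=\langle f,f\rangle,\qquad \mathbb G(f)=\frac1n\sum_if_i^{\mathrm T}\Omega_i\varepsilon_i .$$

The matrix $\Omega_iA_i=A_i^{1/2}\bar R_i^{-1}A_i^{1/2}$ is symmetric and positive definite, so this is an inner product. Families of matrices are handled column by column. Estimates appearing inside $\langle\cdot,\cdot\rangle$ are substituted after the expectation is taken.

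Let $\mathcal M$ be the closed space of families $f_i=F(X_i\delta_0)$, with $F$ a scalar function. Let $\mathcal S\subset\mathcal M$ be the subspace in which $F$ is a spline. With $\Pi$ denoting orthogonal projection, put

$$\tilde V=V-\Pi_{\mathcal M}V,\qquad D_{n(1)}=\langle\tilde V_{(1)},\tilde V_{(1)}\rangle,\qquad C_{n(1)}=n\operatorname{Cov}\{\mathbb G(\tilde V_{(1)})\}.$$

**(A1)** The cluster sizes are at most a fixed $m$, and the entries of $X_i$ and $Z_i$ are bounded by $C$. Also $\delta_{01}\ge c$, and each $X_{ij}^{\mathrm T}\delta_0$ lies in a fixed compact interval $I$.

**(A2)** The function $h$ is Hölder smooth of order $d>2$ on $I$. The splines have fixed degree at least $\lceil d\rceil-1$ and nonrandom simple knots with spacings in $[c/K,C/K]$.

**(A3)** We have $c\le\dot\mu\le C$ and $|\ddot\mu|\le C$ within distance $c$ of every $\eta_{ij}$. Also $E(\|\varepsilon_i\|^4\mid X_i,Z_i)\le C$.

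**(A4)** The eigenvalues of $n^{-1}\sum_iE(U_{(1)i}^{\mathrm T}U_{(1)i})$ lie in $[c,C]$.

**(A5)** We have $\|\hat R-\bar R\|=O_p(r)$ for a nonrandom $m\times m$ correlation matrix $\bar R$ with eigenvalues in $[c,C]$. The symmetric matrix $\hat R$ may depend continuously on $\theta$, provided this bound is uniform over sparse $\theta$ with $\|\theta-\theta_0\|\le Mr$, for each fixed $M$.

**(A6)** The eigenvalues of $\operatorname{Cov}(Y_i\mid X_i,Z_i)$ are at least $c$. For every column $V_k$ of $V$, the $\|\cdot\|_*$-distance from $\Pi_{\mathcal M}V_k$ to $\mathcal S$ is at most $CK^{-d'}$.

The projection condition in (A6) holds when the projections lie in a fixed Hölder ball of order $d'$ and the spline degree is at least $\lceil d'\rceil-1$. The requirement $d>2$ is already forced by the published growth conditions.

By (A3) and (A5), $\|f\|_*^2\asymp n^{-1}\sum_iE\|f_i\|^2$ and $n\operatorname{Var}\mathbb G(f)\le C\|f\|_*^2$. Under (A6), also $n\operatorname{Var}\mathbb G(f)\ge c\|f\|_*^2$. By (A4), $H=\langle U_{(1)},U_{(1)}\rangle$ has eigenvalues in $[c,C]$.

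We use two standard facts about splines (de Boor, 2001; Schumaker, 2007). Under (A2), there is $\psi_0$ such that, on $I$,

$$\|B^{(k)}(u)\|\le CK^{k+1/2},\qquad |h^{(k)}(u)-B^{(k)}(u)\psi_0|\le CK^{k-d},\qquad k=0,1,2. \tag{A.1}$$

Second derivatives at knots are one-sided. Outside $I$, we continue the splines by their end polynomial pieces. By equivalence of norms on polynomials of fixed degree, the first bound and the boundedness of $\dot B\psi_0$ and $\ddot B\psi_0$ persist within $1/K$ of $I$.

### A.2 | Two lemmas

Our probabilistic tool is Nemirovski's inequality (Bühlmann and van de Geer, 2011, Lemma 14.24), which follows from symmetrization and Hoeffding's bound. For independent square integrable vectors $\zeta_1,\dots,\zeta_n\in\mathbb R^T$,

$$E\max_k\Big|\frac1n\sum_i(\zeta_{ik}-E\zeta_{ik})\Big|\le\Big\{\frac{8\log(2T)}n\ E\max_k\frac1n\sum_i\zeta_{ik}^2\Big\}^{1/2}. \tag{A.2}$$

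Both lemmas assume (A1)–(A5) and (2).

**Lemma 1.** *Take at most $p+q$ nonrandom vectors $v$, each with $\|v\|\le C$ and at most one nonzero unimportant coordinate. Then $\max_v|\mathbb G(Uv)|=O_p(\ell)$.*

*Proof.* Since $\delta_{0(2)}=0$, the unimportant columns of $J(\delta_0)$ are coordinate vectors, so the unimportant columns of $U_i$ are bounded. Hence

$$\max_v\frac1n\sum_i\{(U_iv)^{\mathrm T}\Omega_i\varepsilon_i\}^2\le\frac Cn\sum_i\|\varepsilon_i\|^2+C\|Q\|,\qquad Q=\frac1n\sum_i\|\varepsilon_i\|^2U_{(1)i}^{\mathrm T}U_{(1)i}.$$

By (A3) and (A4), $\|EQ\|\le C$. Since $\|U_{(1)i}\|^2\le CN$, we have $E\|Q-EQ\|_F^2\le CN^2/n\le C(Lr)^2\to0$. The right side therefore has bounded expectation, and (A.2) applies. ∎

For $t=(\theta,R)$, put $x=b-U(\theta-\theta_0)$ and define the remainder $\mathcal E(t)$ by

$$n^{-1}S(t)=\mathbb G(U)+\langle U,x\rangle+\mathcal E(t). \tag{A.3}$$

Let $\mathcal B_M$ be the ball of all $t$ with $\theta$ sparse, $R$ symmetric, and $\|\theta-\theta_0\|^2+\|R-\bar R\|_F^2\le M^2r^2$.

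**Lemma 2.** *For each fixed $M$,*

$$\sup_{\mathcal B_M}\|\mathcal E_{(1)}\|=O_p(\omega),\qquad \sup_{\mathcal B_M}\|\mathcal E_{(2)}\|_\infty=O_p(\omega)+o_p(\ell).$$

*Proof.* Let $v$ be either a sparse unit vector or the coordinate vector of an unimportant coordinate. All bounds are uniform in $i$, $v$, and $t\in\mathcal B_M$, with constants depending on $M$.

*Step 1: pointwise bounds.* On the ball, $\delta_1\ge c/2$. So the index $u=X_{ij}^{\mathrm T}\delta$ and its gradient $\nabla u$ in the important coordinates are both $C\sqrt{p_1}$-Lipschitz. In particular, $u$ stays within $C\sqrt{p_1}\,r=o(1/K)$ of $I$. By (A.1), the slope $\dot B(u)\psi$ is bounded by $C(1+K^{3/2}r)\le C$. Its Lipschitz constant in $\theta$ is at most

$$CK^{3/2}+C(1+K^{5/2}r)\sqrt{p_1}\le C(K^{3/2}+\sqrt{p_1}).$$

A row of $U_{(1)i}(\theta)$ consists of $B(u)$, $\{\dot B(u)\psi\}\nabla u$, and $Z_{(1)ij}$. An entry of $U_{(2)i}(\theta)$ is $\{\dot B(u)\psi\}X_{ijk}$ or $Z_{ijk}$, because $\theta$ is sparse. By the product rule, $U_i(\theta)v$ is bounded by $C\sqrt N$ and is $CL$-Lipschitz. At $\theta_0$, it differs from $U_iv$ by at most $CK^{1-d}\sqrt{p_1}\le CLr$. Hence $U_i(\theta)v=U_iv+O(Lr)$.

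Integrating the Jacobian $U_{(1)i}(\theta)$ along segments shows that $\eta_i(\theta)$ is $C\sqrt N$-Lipschitz and that

$$\eta_i-\eta_i(\theta)=x_i+O(Lr^2)=O(\sqrt Nr)=o(1).$$

So (A3) applies on the ball. It follows that $\mu_i(\theta)$ and $\Omega_i(t)$ are $C\sqrt N$-Lipschitz and lie within $C\sqrt Nr$ of $\mu(\eta_i)$ and $\Omega_i$.

Define the weight $\phi_i(t)=\Omega_i(t)^{\mathrm T}U_i(\theta)v$, its target $\phi_i=\Omega_i^{\mathrm T}U_iv$, and the mean residual $y_i(\theta)=\mu(\eta_i)-\mu_i(\theta)$. The product rule, Taylor's theorem for $\mu$, and $N\le L$ give the following.

| | Size | Lipschitz constant | Approximation |
|---|---|---|---|
| $\phi_i(t)$ | $C\sqrt N$ | $CL$ | $\phi_i+O(Lr)$ |
| $y_i(\theta)$ | $C\sqrt N\,r$ | $C\sqrt N$ | $A_ix_i+O(Lr^2)$ |

*Step 2: the mean.* By definition,

$$v^{\mathrm T}\mathcal E(t)=\frac1n\sum_i\zeta_i(t,v)-\langle Uv,x\rangle,\qquad \zeta_i(t,v)=\{\phi_i(t)-\phi_i\}^{\mathrm T}\varepsilon_i+\phi_i(t)^{\mathrm T}y_i(\theta).$$

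The first term of $\zeta_i$ has mean zero. We also have $\|x\|_*\le Cr$ and $\|Uv\|_*\le C$. The last column of the table and the Cauchy–Schwarz inequality therefore give

$$\frac1n\sum_iE\zeta_i(t,v)-\langle Uv,x\rangle=O\big(Lr\|x\|_*+Lr^2\|Uv\|_*+L^2r^3\big)=O(Lr^2).$$

*Step 3: the fluctuation.* By the table, $|\zeta_i|\le CLr(1+\|\varepsilon_i\|)$, and $\zeta_i$ is $CL(1+\|\varepsilon_i\|)$-Lipschitz in $t$. The ball has an $r^2$-net with at most $(1+2M/r)^{N+m^2}$ points. The logarithm of this number is at most $CN\log K$, since $r\ge K^{-d}$.

Moving $t$ to its nearest net point changes $n^{-1}\sum_i(\zeta_i-E\zeta_i)$ by at most a random variable, free of $t$ and $v$, with mean $O(Lr^2)$. Apply (A.2) on the net. For any finite set $\mathcal V$ of vectors $v$ as above,

$$E\sup_{t\in\mathcal B_M}\max_{v\in\mathcal V}|v^{\mathrm T}\mathcal E(t)|\le CLr^2+CLr\sqrt{\frac{N\log K+\log|\mathcal V|}n}\le C\omega+CLr\sqrt{\frac{\log|\mathcal V|}n}.$$

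For the first claim, let $\mathcal V$ be a $1/2$-net of the sparse unit vectors with $|\mathcal V|\le5^N$, so that $\|\mathcal E_{(1)}\|\le2\max_{\mathcal V}|v^{\mathrm T}\mathcal E|$. For the second, take the unimportant coordinate vectors and use $Lr\to0$. ∎

By (A5), the bounds of Lemma 2 also hold with $R=\hat R$. They then hold at any sparse random $\theta$ with $\|\theta-\theta_0\|=O_p(r)$.

### A.3 | Proof of Theorem 1

For sparse $\theta$, write $\Delta=(\theta-\theta_0)_{(1)}$. By (A.3),

$$\Delta+H^{-1}n^{-1}S_{(1)}(\theta)=H^{-1}\big\{\mathbb G(U_{(1)})+\langle U_{(1)},b\rangle+\mathcal E_{(1)}(\theta,\hat R)\big\}.$$

The first two terms in braces do not depend on $\Delta$. They are $O_p(r)$, since $E\|\mathbb G(U_{(1)})\|^2\le CN/n$ and $\|\langle U_{(1)},b\rangle\|\le CK^{-d}$. The third is $o_p(r)$ uniformly on $\|\Delta\|\le Mr$, for each fixed $M$.

Given $\epsilon>0$, we can therefore choose $M$ so that, with probability at least $1-\epsilon$ for large $n$, the left side maps this ball continuously into itself. Brouwer's theorem gives a fixed point, which is a zero of $S_{(1)}$. Take $\hat\theta$ to be a sparse zero nearest to $\theta_0$, or any sparse point if there is none. ∎

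### A.4 | Proof of Theorem 2

Let $V^*=V-\Pi_{\mathcal S}V$. Then $V^*-\tilde V=\Pi_{\mathcal M}V-\Pi_{\mathcal S}\Pi_{\mathcal M}V$. By (A6), for every $w$ with at most $\nu$ nonzero entries,

$$\|(V^*-\tilde V)w\|_*\le\kappa\|w\|,\qquad \kappa=C\sqrt\nu K^{-d'}. \tag{A.4}$$

By (3), $\kappa r=o(n^{-1/2})$, and so $\kappa\to0$. In this proof we need (A.4) only for the important columns.

For $w\in\mathbb R^{\nu-1}$, write $V^*_{(1)}w=U_{(1)}v$, where the $\xi$-part of $v$ is $w$. By (A4),

$$c\|w\|\le c\|v\|\le\|V^*_{(1)}w\|_*\le\|V_{(1)}w\|_*\le C\|w\|.$$

Thus $\|v\|\le C\|w\|$. Together with (A.4), the display also shows that $D_{n(1)}$ and $C_{n(1)}$ have eigenvalues in $[c,C]$.

Let $\hat x=b-U(\hat\theta-\theta_0)$, so that $\|\hat x\|_*=O_p(r)$. Evaluate the important block of (A.3) at $\hat\theta$ and multiply by $v^{\mathrm T}$. Using (A.4), uniformly in $\|w\|\le C$,

$$0=\mathbb G(V^*_{(1)}w)+\langle\tilde V_{(1)}w,\hat x\rangle+O_p(\kappa r+\omega).$$

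Now $\hat x$ differs from $-\tilde V_{(1)}(\hat\xi_{(1)}-\xi_{0(1)})$ by an element of $\mathcal M$, and $\tilde V$ is orthogonal to $\mathcal M$. Hence

$$w^{\mathrm T}D_{n(1)}(\hat\xi_{(1)}-\xi_{0(1)})=\mathbb G(V^*_{(1)}w)+o_p(n^{-1/2})\quad\text{uniformly in }\|w\|\le C. \tag{A.5}$$

Take $w=C_{n(1)}^{-1/2}\mathbf a$. Then $\sqrt n\,\mathbb G(\tilde V_{(1)}w)$ has variance one, so by (A.4) the variance of $\sqrt n\,\mathbb G(V^*_{(1)}w)$ tends to one. The latter is a sum of independent centered terms. Their fourth moments sum to at most

$$Cn^{-2}\sum_iE\|U_{(1)i}v\|^4\le C(N/n)\|U_{(1)}v\|_*^2\to0.$$

Lyapunov's theorem completes the proof. ∎

*Remark.* Suppose the entries of $\tilde V_{(1)i}$ are uniformly bounded. Replacing the expectations in $C_{n(1)}$ and $D_{n(1)}$ by sample averages changes each matrix by $O_p(\nu/\sqrt n)$ in Frobenius norm. The statistic then changes by $O_p(\nu r)=o_p(1)$, so either convention may be used.

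### A.5 | Proof of Theorem 3

Let $\check\theta=\hat\theta$ be any oracle estimator. Parts (iii) and (iv) follow from Theorems 1 and 2.

*Part (i).* In (A.5), let $w$ run through the columns of $D_{n(1)}^{-1}$. Lemma 1 gives

$$\|\hat\xi_{(1)}-\xi_{0(1)}\|_\infty=O_p(\ell).$$

By (4), with probability tending to one, every entry of $\hat\xi_{(1)}$ exceeds $a\lambda_{\max}$ in absolute value. The penalty term then vanishes, so $S^P_{(1)}(\hat\theta)=S_{(1)}(\hat\theta)=0$.

*Part (ii).* For an unimportant coordinate $k$, the penalty term is zero because $\hat\theta_k=0$. Let

$$f_k=V_k-U_{(1)}H^{-1}\langle U_{(1)},V_k\rangle$$

be the residual of $V_k$ on the important columns. Then $f_k=Uv_k$, where $\|v_k\|\le C$ and the only nonzero unimportant entry of $v_k$ is a one in position $k$. Since $f_k$ is orthogonal to $U_{(1)}$, we have $\langle f_k,\hat x\rangle=\langle f_k,b\rangle$. On the event $S_{(1)}(\hat\theta)=0$, (A.3) therefore gives

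$$n^{-1}S^P_k(\hat\theta)=n^{-1}v_k^{\mathrm T}S(\hat\theta)=\mathbb G(f_k)+\langle f_k,b\rangle+v_k^{\mathrm T}\mathcal E(\hat\theta,\hat R).$$

By Lemmas 1 and 2,

$$\max_k\big|n^{-1}S^P_k(\hat\theta)-\langle f_k,b\rangle\big|=O_p(\ell)=o_p(\lambda_{\min}). \tag{A.6}$$

So (ii) holds for $\hat\theta$ exactly when $\max_k|\langle f_k,b\rangle|=o(\lambda_{\min})$. This maximum is always at most $CK^{-d}$, which proves the last sentence of the theorem.

Finally, suppose (A6) holds for all columns. Since $f_k$ is orthogonal to $\mathcal S$, it equals $V^*w_k$, where $w_k$ is the $\xi$-part of $v_k$ and has at most $\nu$ nonzero entries. As $b\in\mathcal M$, (A.4) yields

$$|\langle f_k,b\rangle|=|\langle(V^*-\tilde V)w_k,b\rangle|\le C\kappa K^{-d}=o(n^{-1/2})=o(\lambda_{\min}).\qquad∎$$

### A.6 | Verification of Example 1

Here $r\asymp n^{-2/5}$, $N\asymp K$, and $L\asymp K^{3/2}$. Therefore

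$$\sqrt{nN}Lr^2\asymp n^{-1/10},\qquad \sqrt{n\nu N}\,rK^{-2}\asymp n^{-1/20}.$$

The covariate $Z_1$ is orthogonal to $\mathcal M$, which gives (A6) for that column. Together with the stability of the B-spline basis (de Boor, 2001), it also gives (A4). The other assumptions are immediate.

Suppose $\check\theta$ satisfies (i) and (iii). Then $\check\beta_1\to1$ in probability, so the penalty term vanishes with probability tending to one. Thus $\check\theta$ agrees with an oracle estimator with probability tending to one, and (A.6) applies.

The residual of $Z_2$ on the important columns is $f=Z_2-\Pi_{\mathcal S}Z_2$. Hence

$$\langle f,b\rangle=\langle Z_2,b-\Pi_{\mathcal S}b\rangle=E|e(X)|.$$

On each knot interval, $e$ is a monic quartic, so by rescaling its $L^1$ norm there is at least $cK^{-5}$. Summing over the intervals gives $\langle f,b\rangle\ge cK^{-4}\asymp n^{-2/5}\gg\lambda_{\min}$. Part (ii) therefore fails. ∎
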